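\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\Dc{\mathcal{D}}
\def\Hc{\mathcal{H}}
\def\Kc{\mathcal{K}}
\def\Lc{\mathcal{L}}
\def\yl{\underline{y}}

\title{Bank capital structure under Basel III constraints:\\ a short proof of a corrected threshold theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bank facing solvency and liquidity requirements chooses its risky investment, its dividends, and its costly equity issues. The main theorem of Bayraktar, Chevalier, Ly Vath and Wang states that dividends are paid above a single barrier and that equity is issued only at the distress boundary. That theorem is false as stated: it fails at their own baseline parameters. We prove a corrected version using one ordinary differential equation, the intermediate value theorem, and It\^o's formula. Under their standing assumptions, with cost proportions in $(0,1)$, the value function has the barrier-and-target form above an endogenous trigger, which may exceed the distress boundary. If, in addition, the slope of the maximal drift is at most the effective discount rate, the trigger is the distress boundary and every original conclusion holds. This extra condition is also necessary for those conclusions to hold at all issuance costs.
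\end{abstract}

\noindent{\bf Keywords}: bank capital, Basel III, optimal dividends, impulse and singular control, shooting method, early recapitalization.

\section{Introduction}

A bank that finds equity expensive has a reason to postpone raising it. A solvency ratio creates a reason to act sooner, because a thinly capitalized bank may hold few risky assets and loses income while it waits. The timing of recapitalization depends on which effect is stronger.

Bayraktar, Chevalier, Ly Vath and Wang \cite{BCLW} model this decision as a singular-impulse control problem for the asset-to-deposit ratio. Their Theorem 3.1 asserts that the dividend region is a half-line and that issuance occurs only at the distress boundary $\yl$. Their argument passes through dynamic programming, a viscosity characterization, concavity of the value function, and interior regularity. Our aim is a simpler proof. The theorem cannot be proved at its stated strength, because both assertions can fail, as can concavity. We therefore prove a corrected theorem and determine when the original conclusions hold.

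The method has clear precedents. Solving the Bellman equation backward from a trial payout barrier, and then adjusting that barrier, is a device used in \cite{DMRV} and \cite{PVW}. The closest work is that of Pierre, Villeneuve and Warin \cite[Sections 3--4]{PVW}, who obtain a convex--concave value function and a liquidation band for a firm with constant volatility and no issuance. Writing a scalar Bellman equation as an explicit equation for the second derivative is classical; see \cite[Chapter 1]{Krylov}. The condition that the slope of the drift not exceed the discount rate, and its use to control the sign of the second derivative, go back to Shreve, Lehoczky and Gaver \cite{SLG}. Paulsen \cite{Paulsen} uses it with fixed and proportional financing costs, and Bai and Paulsen \cite{BP} show that simple barriers can fail without it. Early issuance caused by time-varying financing costs is studied in \cite{XXZ}. What we add is a sign identity that accommodates the controlled volatility and the kinked investment cap, and a single contact argument that treats liquidation and issuance together.

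First, under the standing assumptions of \cite{BCLW}, we identify the value function above a trigger $\ell\geq\yl$ and derive the equations for the dividend barrier and the post-issuance target. Under the growth condition of \cite{SLG}, called (G) below, $\ell=\yl$ and the original theorem follows in full. The proof uses no result of \cite{BCLW}, no dynamic programming principle, and no viscosity or elliptic regularity theory.

Second, we give an exact criterion for the original conclusions. It shows that they hold whenever the value function is concave, so we recover every case in which the premise of the argument in \cite{BCLW} is true. The assertion about dividends also survives whenever the risk-free rate is at least the deposit rate.

Third, we show that (G) is sharp. Whenever it fails, sufficiently cheap equity is issued strictly above $\yl$, and a suitable deposit rate splits the dividend region in two. A hand calculation shows that early issuance occurs at the baseline parameters of \cite{BCLW}.

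Section \ref{sec2} sets out the model. Section \ref{sec3} states the two auxiliary results and the theorem, and Section \ref{sec4} gives the counterexamples. All proofs are in Appendix \ref{appendix}.

\section{Ratio dynamics, regulatory constraints, and the shareholders' problem}\label{sec2}

The theorem concerns the following one-dimensional problem. Let $B$ and $W$ be Brownian motions with correlation $c\in(-1,1)$, in a filtration satisfying the usual conditions. The risk-free rate is $r>0$, and the risky asset has return $\mu$ and volatility $\sigma>0$. Deposits earn $r_L\geq0$ and have drift $\mu_L=\gamma+r_L$ and volatility $\sigma_L>0$. Shareholders discount at rate $\rho$, and $\rho_L:=\rho-\mu_L$ is the effective discount rate.

The state space is $[\yl,\infty)$, where $\yl>1$. Given $a_1,a_2,a_3\in(0,1)$, regulation restricts the risky fraction of assets at state $y$ to
\[
0\leq\pi\leq\overline\pi(y):=\frac{\overline u(y)}{y},\qquad
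\overline u(y):=\min\Big(\frac{y-1}{a_1},\frac{y-a_2}{a_3}\Big).
\]
Extrema over $\pi$ always refer to this interval. Starting from $Y_{0-}=y$, the ratio evolves between issues according to
\[
dY_t=b(Y_t,\pi_t)\,dt+\sigma\pi_tY_t\,dB_t+\sigma_L(1-Y_t)\,dW_t-dZ_t,
\]
where $b(y,\pi):=(r+(\mu-r)\pi-\mu_L)y+\gamma$ and $Z$ is the cumulative dividend. The generator is $\Lc^\pi\varphi=\frac12A\varphi''+b\varphi'$, with
\[
A(y,\pi):=\big(\sigma\pi y+c\sigma_L(1-y)\big)^2+(1-c^2)\sigma_L^2(y-1)^2>0 .
\]

The cost proportions are $\kappa,\kappa'\in(0,1)$.\footnote{Only positivity is written in \cite{BCLW}, but its formulas require $\kappa'<1$. The bound $\kappa<1$ is not needed for Theorem \ref{main}(iii).} An issue of size $\xi$ moves the state from $y$ to $z=(1-\kappa)y+(1-\kappa')\xi+\kappa$, which must exceed $y$. Its net cost $\xi-\kappa(y-1)$ equals
\[
\Gamma(y,z):=\beta(z-y)+k(y-1),\qquad \beta:=\frac1{1-\kappa'},\quad k:=\frac{\kappa\kappa'}{1-\kappa'}.
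\]
Note that $\beta_0:=\beta-k$ lies in $(1,\beta)$. On reaching $\yl$, the bank either issues at once or is liquidated for $\yl-1$. Let $T$ be the liquidation time, at which all controls stop, and let $\tau_n$ be the issuance times. The discounted net payout and the value function are
\begin{align*}
R_t&:=\int_{[0,t]}e^{-\rho_Ls}\,dZ_s-\sum_{\tau_n\leq t}e^{-\rho_L\tau_n}\Gamma(Y_{\tau_n-},Y_{\tau_n}),\\
v(y)&:=\sup\E_y\big[R_T+e^{-\rho_LT}(\yl-1)\big].
\end{align*}
In this supremum, $\pi$ is progressively measurable and $Z$ is adapted, c\`adl\`ag and nondecreasing. The stopping times $\tau_n$ increase strictly while finite and tend to infinity. The jump at $\tau_n$ consists of the issue alone, whose size is $\mathcal F_{\tau_n-}$-measurable. Dividends may not take $Y$ below $\yl$, and total discounted dividends and issuance costs must be integrable. Paying out $y-\yl$ and liquidating shows that $v(y)\geq y-1$.

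Write $\mu^*(y):=r+(\mu-r)^+\overline\pi(y)$. The maximal drift, and its excess over the required return on equity, are
\begin{align*}
b^*(y)&:=\max_\pi b(y,\pi)=\gamma-(\mu_L-\mu^*(y))y,\\
f(y)&:=b^*(y)-\rho_L(y-1)=r-r_L-(\rho-r)(y-1)+(\mu-r)^+\overline u(y).
\end{align*}
The standing assumptions of \cite{BCLW}, which we impose throughout, read as follows.

\begin{Assumption}\label{standing}
We have $\rho>\max\big(\mu_L,\ r+\frac{(\mu-r)^+}{\max(a_1,a_3)}\big)$ and $\sup_{y\geq\yl}f(y)>0$.
\end{Assumption}

The second inequality is the condition $-\rho_L<M+\gamma$ of \cite{BCLW}. The function $f$ is concave, piecewise affine, and eventually strictly decreasing. Let $m$ be its largest maximizer on $[\yl,\infty)$, and let $p_0$ be its zero in $(m,\infty)$. The growth condition, which is \emph{not} a standing assumption, is
\begin{equation}\tag{G}
f\text{ is nonincreasing on }[\yl,\infty),\quad\text{that is, }(b^*)'\leq\rho_L\text{ a.e.\ there.}
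\end{equation}
From the two slopes of $\overline u$, condition (G) fails exactly when
\begin{equation}\label{bad}
a_1<a_3,\qquad \yl<\widehat y:=\frac{a_3-a_1a_2}{a_3-a_1},\qquad\text{and}\qquad \rho<r+\frac{\mu-r}{a_1}.
\end{equation}
In that case $m=\widehat y$ and $f'>0$ on $[1,m)$.

\section{Characterization of the optimal thresholds}\label{sec3}

\subsection{Analytical properties of the candidate functions}

For a trial barrier $p\geq m$, let $w_p$ solve on $[\yl,p]$ the terminal value problem
\begin{equation}\label{ode}
w''=-\max_\pi\frac{2\big(b(y,\pi)(w')^+-\rho_Lw\big)}{A(y,\pi)},\qquad
w(p)=\frac{b^*(p)}{\rho_L},\quad w'(p)=1.
\end{equation}
Extend it with slope one, so that $w_p(y)=y-1+f(p)/\rho_L$ for $y\geq p$. The right side of \eqref{ode} is locally Lipschitz, and it is globally Lipschitz in $(w,w')$ for $y$ in a compact set. Hence $w_p$ exists and is unique, and $(w_p,w_p')$ depends continuously on $(y,p,\gamma)$. Since $w_p''(p-)=0$, the extension is $C^2$.

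Wherever $w'\geq0$, equation \eqref{ode} is equivalent to $\max_\pi\Lc^\pi w=\rho_Lw$. The positive part only serves to make the next result hold on the whole state space.

\begin{Proposition}[Shape of the candidates]\label{shape}\
\begin{enumerate}
\item[(a)] The function $w_m$ is convex. If (G) fails, then $w_m''>0$ on $[\yl,m)$.
\item[(b)] If $p>m$, there is $d\in[\yl,m]$ such that $w_p$ is convex on $[\yl,d]$ and $w_p''<0$ on $(d,p)$. Under (G), $w_p''<0$ on all of $[\yl,p)$.
\end{enumerate}
\end{Proposition}

Define the impulse operator by $\Hc\varphi(y):=\sup_{z>y}\{\varphi(z)-\Gamma(y,z)\}$. The only probabilistic input is a verification result of the usual kind.

\begin{Proposition}[Verification]\label{verif}\
\begin{enumerate}
\item[(a)] Let $\varphi$ be $C^1$ and piecewise $C^2$ on $[\yl,\infty)$. Suppose that $\varphi(\yl)\geq\yl-1$, $\varphi'\geq1$, $\varphi\geq\Hc\varphi$, and $\max_\pi\Lc^\pi\varphi\leq\rho_L\varphi$ outside a finite set. Then $v\leq\varphi$.
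\item[(b)] Let $\yl\leq\ell<p$ and $\varphi\in C^2([\ell,\infty))$, with $\max_\pi\Lc^\pi\varphi=\rho_L\varphi$ on $[\ell,p]$ and $\varphi'=1$ on $[p,\infty)$. Suppose that $\varphi(\ell)=\ell-1$, or that $\varphi(\ell)=\varphi(z)-\Gamma(\ell,z)$ for some $z\in(\ell,p)$. Then $v\geq\varphi$ on $[\ell,\infty)$.
\end{enumerate}
\end{Proposition}

\subsection{Optimal payout and recapitalization thresholds}

As in \cite{BCLW}, the issuance region is $\Kc:=\{v=\Hc v\}$, and the dividend region $\Dc$ is the closure of the interior of $\{v'=1\}$. With $D^\pm$ denoting one-sided derivatives, Theorem 3.1 of \cite{BCLW} makes two assertions.
\begin{enumerate}
\item[(S1)] The point $y^*=\inf\{y\geq\yl:D^+v(y)=1\}$ is finite, $\Dc=[y^*,\infty)$, and $\rho_Lv(y^*)=b^*(y^*)$.
\item[(S2)] $\Kc\subset\{\yl\}$. If $\Kc\neq\emptyset$, then $D^+v(\yl)>\beta$, and some $y^*_{post}$ satisfies $D^-v(y^*_{post})\geq\beta\geq D^+v(y^*_{post})$ and $v(\yl)=v(y^*_{post})-\Gamma(\yl,y^*_{post})$.
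\end{enumerate}

\begin{Theorem}[Corrected threshold theorem]\label{main}
Under Assumption \ref{standing}, there are points $\yl\leq\ell\leq m<y^*<p_0$ such that $v=w_{y^*}$ on $[\ell,\infty)$ and the following hold.
\begin{enumerate}
\item[(i)] We have $v'>1$ on $(\ell,y^*)$, $v'=1$ on $[y^*,\infty)$, and $\rho_Lv(y^*)=b^*(y^*)$.
\item[(ii)] We have $\Kc\subset[\yl,\ell]$ and $v(\ell)=\max(\ell-1,\Hc v(\ell))$. If $\ell\in\Kc$, there is $y^*_{post}\in(\ell,y^*)$ with
\[
v'(y^*_{post})=\beta,\qquad v(\ell)=v(y^*_{post})-\Gamma(\ell,y^*_{post}).
\]
\item[(iii)] If (G) holds, then $\ell=\yl$, the function $v$ is $C^2$ and concave, and both (S1) and (S2) hold.
\end{enumerate}
\end{Theorem}

By \eqref{bad}, the original theorem becomes true if $\max(a_1,a_3)$ is replaced by $a_1$ in Assumption \ref{standing}. The reason is economic. Where the solvency ratio binds, an extra unit of equity supports $1/a_1$ units of risky assets and can earn $r+(\mu-r)^+/a_1$. Waiting for distress is optimal if this return does not exceed $\rho$. Assumption \ref{standing} bounds the marginal return only at high capitalization.

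\begin{Corollary}[Range of validity]\label{range}
Under Assumption \ref{standing}:
\begin{enumerate}
\item[(a)] (S1) and (S2) both hold if and only if $\ell=\yl$, $D^+v(\yl)>1$, and, when $\yl\in\Kc$, also $D^+v(\yl)>\beta$. In particular, they hold whenever $v$ is concave.
\item[(b)] Suppose that $f(\yl)>0$, as is the case when $r\geq r_L$. Then (S1) holds. If moreover $\ell>\yl$, then $\Kc=[\yl,\ell]$ and $v'=\beta_0$ on $\Kc$.
\end{enumerate}
\end{Corollary}

\begin{Remark}
We do not compute $v$ on $[\yl,\ell)$ when $\ell>\yl$, $v(\ell)>\ell-1$ and $f(\yl)\leq0$. In that case $\ell\in\Kc$, so (S2) is already false.
\end{Remark}

\section{Sensitivity of the threshold structure to costs and deposit rates}\label{sec4}

\subsection{Sharpness of the growth condition}

Condition (G) involves neither the issuance costs nor the deposit rate. When it fails, varying these parameters breaks each of the two assertions.

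\begin{Proposition}\label{sharp}
Suppose that Assumption \ref{standing} holds and (G) fails.
\begin{enumerate}
\item[(a)] For all sufficiently small $\kappa'$, we have $\ell>\yl$ and $\ell\in\Kc$. Thus (S2) fails.
\item[(b)] Vary $r_L$ and $\gamma=\mu_L-r_L$, keeping the other parameters fixed. Let $\bar r>r$ be the value of $r_L$ at which $f(m)=0$. For $r_L<\bar r$ close to $\bar r$, Assumption \ref{standing} holds, $\ell>\yl$, and $\Dc=[\yl,\ell]\cup[y^*,\infty)$. Thus (S1) fails.
\end{enumerate}
\end{Proposition}

Together with Theorem \ref{main}(iii), this shows that (S1) and (S2) hold for all $\kappa,\kappa'\in(0,1)$ if and only if (G) holds.

\subsection{The baseline parameters}

The baseline of \cite[Section 4.1]{BCLW} is
\begin{gather*}
r=0.02,\quad \mu=0.04,\quad \mu_L=0.03,\quad \rho=0.12,\quad \gamma=0.02,\\
\sigma=0.08,\quad \sigma_L=0.03,\quad c=0.2,\quad \kappa=0.01,\quad \kappa'=0.02,\\
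(a_1,a_2,a_3)=(0.045,0.05,0.3),\quad \yl=1.02 .
\end{gather*}
Here $r+(\mu-r)/a_1$ is about $0.46$, far above $\rho$.

\begin{Proposition}\label{baseline}
These parameters satisfy Assumption \ref{standing}, and $\Kc=[\yl,\ell]$ with $\ell>\yl$. Hence (S2) fails and $v$ is not concave.
\end{Proposition}

\begin{Remark}
The gap in \cite{BCLW} is in its Proposition 3.3. That proof first infers concavity of the no-issuance value function from affine dynamics and a convex constraint set. However, two controlled paths are generally liquidated at different times, and their average need not be admissible after the first liquidation. The strategies behind Proposition \ref{sharp}(b) never issue, so in that example the no-issuance value function equals $v$ and is not concave.
\end{Remark}

\section{Appendix}\label{appendix}

\subsection*{Proof of Proposition \ref{shape}}
\begin{proof}
Write $w=w_p$ and set $g:=b^*(w')^+-\rho_Lw$ on $[\yl,p]$. The function $g$ is Lipschitz and $g(p)=0$. The largest numerator in \eqref{ode} is $2g$, so $-w''$ lies between $\min_\pi 2g/A$ and $\max_\pi 2g/A$. Therefore
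\begin{equation}\label{sign}
w''=-\lambda g,\qquad \frac{2}{\max_\pi A}\leq\lambda\leq\frac{2}{\min_\pi A},
\end{equation}
for a measurable function $\lambda$. Put $E(y):=\exp\int_{\yl}^y\lambda b^*\mathbf 1_{\{w'>0\}}$. Differentiating $g$ and using $(b^*)'=f'+\rho_L$ gives
\begin{equation}\label{key}
(Eg)'=E\,\big(f'(w')^++\rho_L(w')^-\big)\quad\text{a.e.}
\end{equation}
In particular, $Eg$ is nondecreasing on $[\yl,m]$.

(a) If $p=m$, it follows that $g\leq0$, so $w$ is convex. If (G) fails, the right side of \eqref{key} is positive just to the left of $m$, so $g<0$ on $[\yl,m)$.

(b) Let $m_0$ be the smallest maximizer of $f$ on $[\yl,\infty)$. Let $y_0\geq m_0$ be minimal such that $w'>0$ on $(y_0,p]$. On this interval the right side of \eqref{key} is nonpositive, and it is negative near $p$. Thus $g>0$, $w''<0$ and $w'>1$ on $[y_0,p)$. Minimality forces $y_0=m_0$, which equals $\yl$ under (G). On $[\yl,m]$, monotonicity of $Eg$ shows that once $g$ is positive it stays positive. Take $d:=\inf\{g>0\}$.
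\end{proof}

\subsection*{Proof of Proposition \ref{verif}}
We use two standard facts. It\^o's formula holds for a function whose derivative is locally Lipschitz \cite[Chapter IV]{Protter}. A stochastic differential equation with Lipschitz coefficients, reflected at the endpoint of a half-line, has a unique strong solution \cite{Tanaka}.

\begin{proof}
Let $Z^c$ be the continuous part of $Z$. For $t\leq T$, It\^o's formula gives
\begin{equation}\label{ito}
\begin{aligned}
R_t+e^{-\rho_Lt}\varphi(Y_t)={}&\varphi(y)+N_t+\int_0^te^{-\rho_Ls}(\Lc^{\pi_s}\varphi-\rho_L\varphi)(Y_s)\,ds\\
&+\int_0^te^{-\rho_Ls}(1-\varphi'(Y_s))\,dZ^c_s\\
&+\sum_{s\leq t}\big(\Delta R_s+e^{-\rho_Ls}\Delta\varphi(Y_s)\big),
\end{aligned}
\end{equation}
where $N$ is a local martingale with $N_0=0$. Since $A>0$, the occupation formula shows that $Y$ spends zero time before $T$ in any finite set.

(a) The last three terms of \eqref{ito} are nonpositive. Also $\varphi\geq\yl-1$. Stop at $T\wedge\theta_n$, where the bounded stopping times $\theta_n\uparrow\infty$ localize $N$. This gives
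\[
\E_y\big[R_{T\wedge\theta_n}+e^{-\rho_L(T\wedge\theta_n)}(\yl-1)\big]\leq\varphi(y).
\]
Dominated convergence yields $v\leq\varphi$.

(b) Pay out any initial excess over $p$, and then reflect $Y$ at $p$. On reaching $\ell$, either pay $\ell-\yl$ and liquidate, or issue up to $z$, according to the condition assumed at $\ell$.

To specify the investment, fix $\varepsilon>0$ and proceed in stages. In a stage starting at $x$, use $\pi_t=\vartheta\overline\pi(Y_t)$, where $\vartheta\in[0,1]$ is the smallest maximizer of $\Lc^{\vartheta\overline\pi(x)}\varphi(x)$. The coefficients are then Lipschitz. End the stage when $|Y-x|=\eta$ or $Y=\ell$. By uniform continuity on $[\ell,p]\times[0,1]$, a small $\eta>0$ ensures that $\Lc^{\pi_t}\varphi-\rho_L\varphi\geq-\varepsilon$ throughout. In the issuance case, also take $\eta<z-\ell$.

This strategy is admissible. In at least one of any two consecutive stages, $Y$ moves by $\eta$. Reflection does not increase oscillation, so the sum of the drift and Brownian integrals oscillates by at least $\eta$ in that stage. These integrals have bounded coefficients, so the stages cannot accumulate in finite time. Next, choose a quadratic $\psi$ with $\psi'(p)=1$ and, in the issuance case, $\psi(z)-\psi(\ell)=-1$. As $\psi$ and $\Lc^\pi\psi$ are bounded on $[\ell,p]$, It\^o's formula for $e^{-\rho_Lt}\psi(Y_t)$ gives
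\[
\E_y\Big[\int_{[0,\infty)} e^{-\rho_Lt}\,dZ_t+\sum_ne^{-\rho_L\tau_n}\Big]<\infty .
\]

Apply \eqref{ito}, stopping just before the final payment $\ell-1=\varphi(\ell)$ in the liquidation case. The last two terms vanish, $N$ is a martingale, and the time integral is at least $-\varepsilon/\rho_L$. Letting $t\to\infty$ gives $v(y)\geq\varphi(y)-\varepsilon/\rho_L$, and $\varepsilon$ is arbitrary.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}
\begin{proof}
\textbf{Step 1: the barrier.} For $p\in[m,p_0]$, set
\[
\Phi(p):=\min_{\yl\leq y\leq p_0}\big[w_p(y)-\max(y-1,\Hc w_p(y))\big].
\]
Since $w_p'=1<\beta$ beyond $p$, the supremum defining $\Hc w_p(y)$ is here a maximum over $z\in[y,p_0]$. Hence $\Phi$ is continuous.

By Proposition \ref{shape}(a), $w_m'\leq1$. Thus $w_m(y)\geq y-1+f(m)/\rho_L$ and $\Hc w_m(y)=w_m(y)-k(y-1)$, so $\Phi(m)>0$. On the other hand, $w_{p_0}(p_0)=p_0-1$ and $w_{p_0}'>1$ on $[m,p_0)$, so $\Phi(p_0)<0$. Let $y^*\in(m,p_0)$ be the smallest zero of $\Phi$. Write $w=w_{y^*}$, with $d$ and $g$ as in Proposition \ref{shape} and its proof.

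On $[y^*,\infty)$, the function $w$ exceeds $y-1$ by $f(y^*)/\rho_L>0$ and exceeds $\Hc w$ by $k(y-1)>0$. Therefore
\begin{equation}\label{obst}
w(y)\geq\max(y-1,\Hc w(y))\quad\text{for all }y\geq\yl,
\end{equation}
and there is a largest point $\ell<y^*$ at which equality holds.

\textbf{Step 2: the trigger.} An affine function $\phi$ touches $w$ from below near $\ell$. If $w(\ell)=\ell-1$, we may take $\phi(y)=y-1$. If $w(\ell)=\Hc w(\ell)$, let $z$ maximize $w-\Gamma(\ell,\cdot)$ on $[\ell,\infty)$. Then $z>\ell$ because $\Gamma(\ell,\ell)>0$, so $w'(z)=\beta$ and $z<y^*$. In this case we may take $\phi(y)=w(z)-\Gamma(y,z)$, which has slope $\beta_0>1$. For either choice, \eqref{obst} gives
\begin{equation}\label{touch}
w'(\ell)\geq\phi'\geq1;\qquad\text{if }\ell>\yl,\text{ then }w'(\ell)=\phi'\text{ and }w''(\ell)\geq0 .
\end{equation}
It follows that $\ell\leq d\leq m$. The derivative $w'$ is nondecreasing on $[\ell,d]$ and exceeds one on $[d,y^*)$. If $w'(y)=1$ for some $y\in(\ell,d)$, then $w'=\phi'=1$ on $[\ell,y]$. This gives $w(y)=y-1$, contrary to the maximality of $\ell$. Hence $w'>1$ on $(\ell,y^*)$.

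\textbf{Step 3: identification with $v$.} Proposition \ref{verif}(b) gives $v\geq w$ on $[\ell,\infty)$. For $y\geq y^*$, we have $\max_\pi\Lc^\pi w-\rho_Lw=f(y)-f(y^*)\leq0$. If $w'(\yl)\geq1$, as happens under (G), then $w'\geq1$ everywhere, and Proposition \ref{verif}(a) gives $v\leq w$.

For the remaining case, consider any $q\in(\yl,\ell]$ with $s:=w'(q)\in[1,\beta_0]$. Let $w^q$ equal $w$ on $[q,\infty)$ and equal the tangent to $w$ at $q$ on $[\yl,q]$. Then $(w^q)'\geq1$. On $[\yl,q]$,
\begin{equation}\label{tangent}
\max_\pi\Lc^\pi w^q-\rho_Lw^q=sb^*-\rho_Lw^q\leq0,
\end{equation}
because this function has slope $sf'\geq0$ and equals $g(q)\leq0$ at $q$. Moreover, $y\mapsto w^q(y)+\Gamma(y,z)$ has slope $s-\beta_0\leq0$ on $[\yl,\min(q,z)]$ and is at least $w^q(z)$ at the right endpoint. With \eqref{obst}, this gives $w^q\geq\Hc w^q$. Proposition \ref{verif}(a) therefore shows that
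\begin{equation}\label{upper}
w^q(\yl)\geq\yl-1\quad\Longrightarrow\quad v\leq w^q .
\end{equation}
If $w'(\yl)<1$, choose $q\in(\yl,\ell]$ with $w'(q)=1$. Since $w(q)\geq q-1$, \eqref{upper} applies. In all cases, $v=w$ on $[\ell,\infty)$.

\textbf{Step 4: conclusions.} The value $\Hc v(y)$ involves only states above $y$, so $\Hc v=\Hc w$ on $[\ell,\infty)$. Parts (i) and (ii) now follow from \eqref{ode} and Steps 1 and 2, with $y^*_{post}=z$.

Under (G), we have $d=\yl$, so $\ell=\yl$ and $v=w$ is $C^2$ and concave, strictly so on $[\yl,y^*]$. Thus $D^+v(\yl)>1$, and $D^+v(\yl)>v'(y^*_{post})=\beta$ if $\yl\in\Kc$. This proves (iii).
\end{proof}

\begin{Remark}
In general, the proof gives the thresholds exactly and an $\varepsilon$-optimal investment rule. Under (G), the supremum is attained. The maximizer of $\Lc^\pi v(y)$ is then the projection of
\[
\frac{c\sigma_L(y-1)}{\sigma y}-\frac{(\mu-r)v'(y)}{\sigma^2y\,v''(y)}
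\]
onto $[0,\overline\pi(y)]$. By \eqref{ode}, it is locally Lipschitz on $[\yl,y^*)$. Near $y^*$ it equals $0$ or $\overline\pi$ if $\mu\neq r$, while the singular term is absent if $\mu=r$. This feedback is therefore Lipschitz, and with it the proof of Proposition \ref{verif}(b) works with $\varepsilon=0$.
\end{Remark}

\subsection*{Proof of Corollary \ref{range}}
\begin{proof}
(a) Suppose that $\ell>\yl$. If $\ell\in\Kc$, then (S2) fails. Otherwise $v(\ell)=\ell-1$, and $w'(\ell)=1$ by \eqref{touch}. Then \eqref{upper} with $q=\ell$ gives $v(y)=y-1$ on $[\yl,\ell]$, so that
\begin{equation}\label{band}
\Dc=[\yl,\ell]\cup[y^*,\infty),
\end{equation}
and (S1) fails. If $\ell=\yl$, Theorem \ref{main} gives all of (S1) and (S2) apart from the slope conditions at $\yl$. The infimum in (S1) equals our $y^*$ exactly when $D^+v(\yl)>1$. This proves the equivalence.

If $v$ is concave, then $D^+v(\ell)>1$ by Theorem \ref{main}(i). If also $\ell\in\Kc$, then $D^+v(\ell)\geq\Gamma(\ell,z)/(z-\ell)>\beta$. In either case $w'(\ell)>\phi'$, so $\ell=\yl$ by \eqref{touch}, and the criterion is met.

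(b) If $r\geq r_L$, then $f(1)\geq0$ and $f(m)>0$, so $f(\yl)>0$ by concavity. Now assume that $f(\yl)>0$, which implies $f(\ell)>0$. If $w'(\ell)=1$, then $w(\ell)=\ell-1$ and $g(\ell)=f(\ell)>0$. This gives $w''(\ell)<0$, contradicting $w'>1$ on $(\ell,y^*)$. Hence $w'(\ell)>1$, which settles the case $\ell=\yl$.

If $\ell>\yl$, the tangent at $\ell$ must be $\phi(y)=w(z)-\Gamma(y,z)$. By \eqref{tangent},
\[
\rho_L\phi(\yl)\geq\beta_0b^*(\yl)>\rho_L(\yl-1).
\]
So \eqref{upper} gives $v\leq\phi$ on $[\yl,\ell]$, and issuing up to $z$ at once gives the reverse inequality. Thus $v=w^\ell$, and $\phi=v\geq\Hc v\geq\phi$ on $[\yl,\ell]$. It follows that $\Kc=[\yl,\ell]$ and that $v'=\beta_0>1$ there, which also proves (S1).
\end{proof}

\subsection*{Proof of Proposition \ref{sharp}}
\begin{proof}
By Proposition \ref{shape}(a), $w_m'\leq1$ and $w_m'(\yl)<1$. By \eqref{touch}, the inequality $w'(\yl)<1$ forces $\ell>\yl$.

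(a) The functions $w_p$ do not depend on the costs. Choose $p_1\in(m,p_0)$ such that, for every $p\in[m,p_1]$, we have $w_p'(\yl)<1$ and $w_p(y)>y-1$ for all $y$. Proposition \ref{shape}(b) gives $w_{p_1}(p_1)-w_{p_1}(m)>p_1-m$, whereas $\Gamma(m,p_1)\to p_1-m$ as $\kappa'\downarrow0$. For small $\kappa'$, therefore, $\Phi(p_1)<0$ and $y^*<p_1$. Hence $\ell>\yl$ and $w(\ell)>\ell-1$, so $\ell\in\Kc$.

(b) We have $f(m)=\bar r-r_L$, and $\bar r>r$ because $f(m)>f(1)=r-r_L$. Assumption \ref{standing} holds for $0\leq r_L<\bar r$. As $r_L\uparrow\bar r$, the zero $p_0$ tends to $m$, and so does $y^*$. By continuous dependence, $w'$ converges uniformly to $w_m'$ computed at $r_L=\bar r$. Proposition \ref{shape}(a) applies to this limit, since its proof does not use $f(m)>0$. For $r_L$ near $\bar r$, we thus have $w'(\yl)<1$ and $w'<\beta$ everywhere. The first inequality gives $\ell>\yl$, and the second gives $w>\Hc w$. Now \eqref{band} applies.
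\end{proof}

\subsection*{Proof of Proposition \ref{baseline}}
\begin{proof}
Here $\rho_L=0.09$, $r_L=0.01<r$, $\beta=50/49$, $k=1/4900$, and
\[
f(y)=\min\Big(0.01+\frac{31}{90}(y-1),\ \frac{3.2-y}{30}\Big).
\]
Assumption \ref{standing} holds, with $m<1.2$ and $p_0=3.2$, and $b^*>0$ on $[\yl,2]$. The bound $A\leq(\sigma\overline u(y)+\sigma_L(y-1))^2$ gives $A<1/3$ for $y\leq2$ and $A<0.0053$ for $y\leq1.04$. By Corollary \ref{range}(b), it suffices to prove that $\ell>\yl$.

We first show that $y^*<2$. On $[1.2,2]$, the candidate $w_2$ has slope at least one, so $w_2(y)\leq y-1+f(2)/\rho_L$. Its function $g$ is therefore at least $f(y)-f(2)=(2-y)/30$. By \eqref{sign}, $w_2''(y)\leq-(2-y)/5$. Integrating twice gives
\[
w_2(2)-w_2(1.2)\geq0.8+\frac{0.8^3}{30}>0.817>\frac{40}{49}+\frac{0.2}{4900}=\Gamma(1.2,2).
\]
Thus $\Phi(2)<0$ and $y^*<2$. Consequently $w(2)>1+f(2)/\rho_L=13/9$. Since $\Gamma(1.02,2)<1.001$, inequality \eqref{obst} yields $w(1.02)>0.44$.

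Suppose that $\ell=\yl$. Then $w'\geq1$ and $w>0.44$ everywhere. On $[1.02,1.04]$ we have $b^*<0.028$. At any point of this interval where $w'\leq1.1$,
\[
g<0.028\cdot1.1-0.09\cdot0.44=-0.0088,\qquad\text{so}\qquad w''>\frac{0.0176}{0.0053}>3 .
\]
The function $w'(y)-1-3(y-1.02)$ is therefore strictly increasing wherever it is nonpositive on this interval. It starts nonnegative, so it stays nonnegative. Integrating gives
\[
w(1.04)-w(1.02)\geq0.0206>\frac1{49}+\frac{0.02}{4900}=\Gamma(1.02,1.04),
\]
which contradicts \eqref{obst}. Hence $\ell>\yl$, and $v$ is not concave by Corollary \ref{range}(a).
\end{proof}

\end{document}
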